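# Undecidability and Inapproximability of the Infinite-horizon Risk-constrained LQR with Multi-step Predictive Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average-cost Linear Quadratic Regulator (LQR) with a constraint on the one-step predictive variance of the state penalty has a stationary affine solution, which can be found by a primal-dual method. This paper shows that both affine optimality and tractability are lost when the prediction looks $k\ge2$ steps ahead, including the case $k=\infty$ of the ordinary variance. Our systems are stable and fully observed, with unconstrained inputs and additive i.i.d. noise of finite support, and they satisfy Slater's condition. For each such $k$, we first construct one fixed plant for which it is undecidable whether a given cost is achievable under a given risk tolerance. Then, we prove that approximating the optimal cost of an $\mathcal N$-bit instance within a factor $2^{\mathcal N^{1-\varepsilon}}$ is PSPACE-hard, even for a single input and with the tolerance relaxed by the same factor. Finally, examples of fixed dimension show that affine policies can be worse than nonlinear ones by an arbitrary factor.

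## I. Introduction

The LQR minimizes an expected cost and does not control the fluctuations of that cost. A natural remedy is to bound the error with which the state penalty can be predicted. The designer must then choose how far ahead the prediction is made. A one-step prediction measures only the effect of the latest disturbance, whereas a longer one also accounts for the response of the closed loop.

For one-step prediction, the theory is well developed. Tsiamis et al. [2] introduced the predictive variance constraint and solved the finite-horizon problem. Zhao, You and Başar [1] treated the infinite-horizon problem with average cost. For noise with a finite fourth moment, they showed that a stationary affine policy is optimal and gave a primal-dual method whose primal step solves a Riccati equation. Affine solutions have since been obtained for partial observations [3] and for temporally coupled penalties [4], still with one-step prediction. The conclusion of [3] notes that a longer prediction horizon might destroy the quadratic form of the constraint. Other variance-type criteria have been optimized over linear gains [5], [6]. These works leave open whether the multi-step problem is tractable over all causal policies.

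This work shows that one step is the limit for the results of [1]. For every prediction horizon $k\in\{2,3,\dots\}\cup\{\infty\}$, we establish the following with finitely supported noise.

1. The optimal cost, as a function of the square root of the tolerance, can lie above a line on $(0,1]$ and touch it exactly on a prescribed effectively closed set. Hence the exact threshold problem is undecidable for one fixed plant (Theorem 1 and Corollary 1).
2. When the plant is part of the input, the optimal cost and the primal step are PSPACE-hard to approximate. They remain NP-hard to approximate within any constant factor when all data are polynomially bounded (Theorem 2).
3. Affine policies have no approximation guarantee, even with memory and randomization (Theorem 3).

The mechanism is the well-known non-monotonicity of mean-variance criteria [7]. When $k\ge2$, a controller that observes a benign disturbance can lower the variance by raising the next penalty. We design penalties for which optimality confines the input to a sphere whose radius depends on the past, and we compute with these spheres.

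Our work is related to the complexity of mean-variance Markov decision processes. For finite state and action spaces, the finite-horizon problem is NP-hard [8], and the long-run average versions are decidable [9]. Undecidability is known for hybrid systems [10] and for linear systems with nonconvex input sets [11]. In contrast, our dynamics are linear and the only constraint is one scalar average. We borrow three standard devices: the simulation of machines by piecewise affine maps [12], [13], the description of unions of polyhedra by binary variables [14], and the use of noise as a universal player [15].

The paper proceeds as follows. Section II formulates the problem. Section III derives optimality conditions and proves undecidability. Section IV bounds the performance of primal-dual and other approximate methods. Section V gives the example for affine policies.

## II. Problem Formulation

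We consider the fully observed system
$$x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}$$
where $x_0$ is given and the $w_t$ are i.i.d. with a finite fourth moment. A policy $u$ selects $u_t$ as a measurable function of $x_0,\dots,x_t$ and of a random seed independent of the noise, with $\mathbb E\|u_t\|^4<\infty$. We adopt the assumption of [1].

**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is observable.

A *plant* consists of $A,B,Q,R,x_0$ and the noise law. It is *rational* if the noise has finite support and all these data are rational.

As in [2], let $\mathcal F_t=\sigma(x_0,u_0,\dots,x_t,u_t)$, with $\mathcal F_t$ trivial for $t<0$. Define the state penalty and its $k$-step prediction error by
$$c_t=x_t^\top Qx_t,\qquad \Delta_t=c_t-\mathbb E[c_t\mid\mathcal F_{t-k}].$$
For $k=\infty$, this means $\Delta_t=c_t-\mathbb Ec_t$. The risk-constrained LQR is
$$
\begin{aligned}
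\text{minimize}\quad&J(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}(c_t+u_t^\top Ru_t)\\
\text{subject to}\quad&(1)\ \text{ and }\ J_k(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\Delta_t^2\le\rho .
\end{aligned}\tag{2}
$$
Denote its infimum by $J_k^*(\rho)$. Slater's condition holds if some policy has $J<\infty$ and $J_k<\rho$. For $\lambda>0$, the Lagrangian and the dual function are
$$L(u,\lambda)=J(u)+\lambda(J_k(u)-\rho),\qquad D(\lambda)=\inf_uL(u,\lambda)\le J_k^*(\rho).$$

For $k=1$, Assumption 1 and Slater's condition imply that a stabilizing policy $u_t=-Kx_t+l$ is optimal [1, Theorem 2]. The cost and risk of such a policy are given by Lyapunov and linear equations. Thus $J_1^*$ is semialgebraic on the range where Slater's condition holds, and Tarski's procedure decides whether it is at most a given rational number. In the rest of the paper, $k\in\{2,3,\dots\}\cup\{\infty\}$.

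## III. Undecidability of the Multi-step Risk-constrained LQR

In this section, we first specialize (2) to a delay line. Then, we characterize when a lower bound on the Lagrangian is tight, and encode a computation in the resulting conditions.

### A. Reformulation of (2) on a Delay Line

Let $i_1,i_2,\dots$ be i.i.d. letters from a finite alphabet containing $0$, each letter having positive rational probability. Let $e_t$ be the unit vector indexed by $i_t$. The *delay line of depth $q$* has the state
$$x_{t+1}=(e_{t+1},\ u_t,e_t,\ u_{t-1},e_{t-1},\ \dots,\ u_{t-q},e_{t-q}).$$
It has the form (1) with $w_t=(e_{t+1},0,\dots,0)$ and a nilpotent $A$. We initialize it by $i_t=0$ for $t\le0$ and $u_t=0$ for $t<0$. We call $(u_{t-j},e_{t-j})$ *cell $j$*.

**Lemma 1.** Let $P$ be a rational polynomial of degree two in a set of cells that includes cells $0$ and $q$. Suppose that its part quadratic in the inputs of these cells is positive definite. Then there are a rational $\beta>0$ and a rational $Q$ such that, along all trajectories,
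$$c_{t+1}=P+\beta .$$
Moreover, Assumption 1 holds for any $R\succ0$, and $c_{t+1}$ is at least a positive multiple of $\|u_t\|^2$. If all cells are used, then $Q\succ0$.

*Proof.* Homogenize $P$ using $\mathbf 1^\top e_t=1$. Let the matrix of the resulting form have norm at most $\phi$ and input block at least $\alpha I$, with rational $\phi,\alpha>0$. Add $(1+\phi+\phi^2/\alpha)\|e\|^2$ for $e=e_{t+1}$ and for the letter vector $e$ of each used cell. This adds a constant $\beta$ along trajectories. By the Schur complement, the form is now positive definite in $e_{t+1}$ and the used cells.

Every entry of the state is eventually shifted into cell $q$, which gives observability. Stabilizability follows from nilpotency. ∎

Such a penalty $c_{t+1}$ does not depend on $i_{t+1}$. A letter therefore affects the penalty together with the controller's reaction to it, and the one-step predictive variance detects neither.

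### B. Optimality Conditions for (2)

In the rest of this section, $R=I$ and $\mathbb P(i_t=0)=1/2$. Let
$$\chi_t=\mathbf 1\{i_t\ne0\},\qquad \eta_t=1-2\chi_t .$$
A penalty obtained from Lemma 1 is *balanced* if $c_{t+1}=X_t+Y_t$, where $X_t$ and $Y_t$ are quadratic polynomials in the cells with the following properties.

- **(B1)** $X_t=\|u_t\|^2$ when $i_t=0$, and $Y_t$ depends only on inputs and letters before time $t$.
- **(B2)** There are rationals $\gamma$ and $\kappa>0$ such that every policy satisfies
$$\mathbb E\sum_{t=1}^T(c_{t+1}+\|u_t\|^2)=\gamma T+\kappa\,\mathbb E\sum_{t=1}^TX_t+O(1+\mathbb E\|x_{T+1}\|^2),$$
with an implied constant independent of $T$.

For $s\ge0$, a deterministic policy with $u_0=0$ is *$s$-exact* if, for all $t\ge1$ and all letter sequences,

- **(E1)** $u_t=0$ when $i_t=0$;
- **(E2)** $c_{t+1}-s\eta_t$ depends only on $i_1,\dots,i_{t+1-k}$. In particular, it is deterministic when $k=\infty$.

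**Lemma 2.** Suppose that the penalty is balanced.

(a) An $s$-exact policy with bounded inputs has $J=\gamma-\kappa s$ and $J_k=s^2$.

(b) Let $s>0$, $\rho=s^2$ and $\lambda=\kappa/(2s)$. Then $D(\lambda)\ge\gamma-\kappa s$. If equality holds, an $s$-exact policy exists.

*Proof.* Since $k\ge2$, the zero-mean variable $\eta_t$ is independent of $\mathcal F_{t-1}\supseteq\mathcal F_{t+1-k}$. By (B1),
$$\mathbb E[\eta_t\Delta_{t+1}]=\mathbb E[\eta_tX_t]=2\,\mathbb E[(1-\chi_t)\|u_t\|^2]-\mathbb EX_t. \tag{3}$$

(a) By (E2), $\Delta_{t+1}=s\eta_t$, so $J_k=s^2$. By (E1) and (3), $\mathbb EX_t=-s$, and (B2) gives the cost.

(b) Define
$$\mathcal E_t=2(1-\chi_t)\|u_t\|^2+\frac1{2s}(\Delta_{t+1}-s\eta_t)^2\ge0 .$$
Expanding the square and using (3), we obtain
$$\mathbb EX_t+\frac1{2s}(\mathbb E\Delta_{t+1}^2-s^2)=\mathbb E\mathcal E_t-s .$$
Consider a policy with $L(u,\lambda)<\infty$. The time averages of $\mathbb E\|u_t\|^2$, and hence of $\mathbb E\|x_t\|^2$, are bounded. The remainder in (B2) is therefore bounded along a subsequence of $T$. Along this subsequence, we get
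$$L(u,\lambda)\ge\gamma-\kappa s+\kappa\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\mathcal E_t, \tag{4}$$
which proves the bound.

Suppose that $D(\lambda)=\gamma-\kappa s$, and let $p$ be the smallest letter probability. By (4), for each $j\ge1$ there are a policy and a window of $q+j+1$ consecutive positive times over which
$$\mathbb E\sum_t\mathcal E_t\le p^{q+j+1}/j .$$
Fix the seed and the letters before the window so that the conditional expectation obeys the same bound. Every word on the window has probability at least $p^{q+j+1}$. Thus $\mathcal E_t\le1/j$ throughout the window, for every word.

Relabel the window as $-q,\dots,j$ and set its first $q+1$ letters to $0$. Let $m_t$ denote the prediction of $c_{t+1}$, which is now a function of $i_1,\dots,i_{t+1-k}$. As $j\to\infty$, the inputs $u_{-q},\dots,u_0$ tend to zero. Moreover, for every fixed word $i_1\cdots i_t$,
$$(1-\chi_t)u_t\to0,\qquad c_{t+1}-s\eta_t-m_t\to0. \tag{5}$$

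We show by induction on $t$ that $u_t$ and $m_t$ are bounded in $j$ for each word. If the earlier inputs are bounded, then (5) with $i_t=0$ bounds $m_t$. Since $m_t$ does not depend on $i_t$, (5) then bounds $c_{t+1}$ for every $i_t$, and Lemma 1 bounds $u_t$.

There are countably many words, so a diagonal subsequence converges on all of them. By (5), the limit is an $s$-exact policy. ∎

### C. The Cost-risk Trade-off

A set $S\subseteq[0,1]$ is *effectively closed* if it is obtained from $[0,1]$ by removing a computable sequence of open intervals with rational endpoints. The next lemma puts standard constructions [12]–[14] in the form that we need.

**Lemma 3.** Let $S$ be effectively closed. There are integers $N,C\ge1$ and finitely many equations
$$f(v,v')^2=h(v,v'),\qquad v,v'\in\mathbb R^N, \tag{6}$$
with rational affine $f,h$, that have the following properties. Call an infinite sequence $v^0=0,v^1,v^2,\dots$ a *run* if every pair $(v^{n-1},v^n)$ satisfies all equations (6).

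(a) In every run, the first entry $v^1_1$ of $v^1$ belongs to $S$.

(b) For every $s\in S$, there is a run with entries in $[-C,C]$ and $v_1^n=s$ for all $n\ge1$.

*Proof.* Consider a program that reads bits $b_1,b_2,\dots$. After the $n$th bit, it halts if the interval $\sum_{j\le n}b_j2^{-j}+[0,2^{-n}]$ lies in one of the first $n$ removed intervals. Otherwise it reads another bit. On any binary expansion of $\sigma\in[0,1]$, it runs forever if and only if $\sigma\in S$. Counter machines simulate Turing machines [12], so the program can be written with finitely many counters and three types of instruction: increment, test for zero and otherwise decrement, and read a bit and branch.

Represent a configuration by $\sigma$ (the first entry), the unread tail $\tau$, the line number, and the value $z=2^{-a}$ for each counter with content $a$. Besides fixing the old and new line numbers, the transitions impose the following conditions and preserve all other entries.

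- Start, from an extra line $0$: $0\le\tau'=\sigma'\le1$ and all $z'=1$.
- Increment: $z'=z/2$.
- Zero branch: $z=z'=1$.
- Decrement branch: $z\le1/2$ and $z'=2z$.
- Read $b\in\{0,1\}$: $0\le\tau'=2\tau-b\le1$.

A halting line has no transition. After $n$ reads, $\sigma=\sum_{j\le n}b_j2^{-j}+2^{-n}\tau$. Hence there is an infinite path from the origin with a given $\sigma$ if and only if $\sigma\in S$. Such paths are uniformly bounded.

The transition relation is a finite union of rational polyhedra. Introduce a selector $\theta_j$ for each polyhedron, with $\theta_j^2=\theta_j$ and $(1-\sum_j\theta_j)^2=0$. Replace each inequality $g\ge0$ of the $j$th polyhedron by $y^2=g+C'(1-\theta_j)$, where $y$ is a new variable and the integer $C'$ bounds all $|g|$ along the paths. These equations imply the transition relation, and they have uniformly bounded solutions along the paths. Appending the new variables to $v'$ completes the proof. ∎

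**Theorem 1.** Let $k\in\{2,3,\dots\}\cup\{\infty\}$, and let $S\subseteq[0,1]$ be effectively closed with $0\in S$. There are a rational plant satisfying Assumption 1, with nilpotent $A$ and $R=I$, and rationals $\gamma$ and $\kappa>0$, such that the following hold.

(a) Slater's condition holds for every $\rho>0$.

(b) For every $s\in(0,1]$ and $\rho=s^2$,
$$J_k^*(s^2)\ \ge\ D\Big(\frac{\kappa}{2s}\Big)\ \ge\ \gamma-\kappa s .$$
If $s\in S$, both inequalities are equalities and an optimal policy exists. If $s\notin S$, the second inequality is strict.

For finite $k$, the plant has two inputs. For $k=\infty$, the noise takes two equally likely values. For $k\in\{2,\infty\}$, we have $Q\succ0$.

By Lemma 2, it suffices to construct a balanced penalty such that, for $s\in[0,1]$,

1. an $s$-exact policy exists only if $s\in S$;
2. if $s\in S$, there is an $s$-exact policy with bounded inputs.

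Part (a) then follows from the case $s=0$. We give the constructions in the next two subsections, after recording the main consequences.

**Corollary 1.** For each $k\in\{2,3,\dots\}\cup\{\infty\}$, there is one rational plant, satisfying Assumption 1 and Slater's condition for all $\rho>0$, for which the following problem is undecidable: given rationals $\rho>0$ and $\bar J$, is $J_k^*(\rho)\le\bar J$? There is also such a plant for which $J_k^*$ fails to be real analytic at uncountably many points.

*Proof.* The set $S=\{0\}\cup\{1/j:\text{the $j$th Turing machine does not halt}\}$ is effectively closed. For its plant, $J_k^*(1/j^2)\le\gamma-\kappa/j$ holds if and only if the $j$th machine does not halt.

For the second claim, let $S$ be the middle-thirds Cantor set. Each point of $S\cap(0,1)$ is a non-isolated zero of $J_k^*(s^2)-\gamma+\kappa s$, and this function vanishes on no subinterval of $(0,1)$. ∎

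### D. Proof of Theorem 1 for Finite $k$

Let $u_t\in\mathbb R^2$, $d=2N+1$ and $q=d(k-1)$. Let $\xi_t$ collect the inputs and letters at the *tapped* times $t-j(k-1)$, $1\le j\le d$.

Each letter $i\ne0$ will have a *context* $\omega_i$, which is a word of length at most $d$, and a rational affine function $g_i$ of the tapped inputs. Let $\nu_i$ be the number of positions in which the last $|\omega_i|$ tapped letters, in chronological order, differ from $\omega_i$. This number is affine in the letter vectors. For a constant $\Lambda$ chosen below, set
$$\ell_0=0,\qquad \ell_i=g_i+\Lambda\nu_i\quad(i\neq0),\qquad \bar\ell=\sum_i\mathbb P(i_t=i)\,\ell_i .$$
Define the penalty by
$$X_t=\|u_t\|^2-\ell_{i_t}(\xi_t),\qquad Y_t=\beta+\sum_{j=1}^d\|u_{t-j(k-1)}\|^2-(d+1)\bar\ell(\xi_t).$$
Since $\ell_{i_t}(\xi_t)=\sum_i(e_t)_i\,\ell_i(\xi_t)$ has degree two and is affine in the inputs, Lemma 1 applies. Property (B1) is clear. Up to boundary terms, the sum on the left of (B2) is
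$$\sum_{t=1}^T\Big[\beta+X_t+(d+1)\big(\|u_t\|^2-\bar\ell(\xi_t)\big)\Big].$$
As $\mathbb E\bar\ell(\xi_t)=\mathbb E\ell_{i_t}(\xi_t)$, property (B2) holds with $\gamma=\beta$ and $\kappa=d+2$.

Under a deterministic policy, $Y_t$ depends only on the letters up to time $t+1-k$. Comparing each letter with $i_t=0$, we see that (E1) and (E2) are equivalent to
$$u_t=0\ \text{ if }i_t=0,\qquad \|u_t\|^2=\ell_{i_t}(\xi_t)-2s\ \text{ if }i_t\ne0. \tag{7}$$
These equations separate into identical systems, one for each residue class of $t$ modulo $k-1$. It is therefore enough to study their solvability for $k=2$.

*The alphabet.* There are data letters $1,\dots,N$, each with empty context and $g_i=C^2+2$. Let $W$ be the word $12\cdots N$. The first coordinates of the $N$ inputs applied during an occurrence of $W$ form the vector *carried* by that occurrence.

A *check* is a triple $(\omega,f,h)$. We use the check $(W,0,0)$ and, for each equation (6), the two checks
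$$\big(0W,\ f(0,v'),\ h(0,v')\big),\qquad\big(WW,\ f(v,v'),\ h(v,v')\big).$$
Here $v'$ is carried by the last $W$, and $v$ by the preceding one. For each check, we add five letters:

- an audit letter $\mathsf a$, with context $\omega$ and $g=2v_1'+h$;
- four probe letters, with context $\omega\mathsf a$ and
$$g=2v_1'\pm3C(a-f),\qquad g=2v_1'\pm3Cb,$$
where $(a,b)$ is the input applied at the audit letter.

Choose an integer $G\ge1$ such that $|g_i|+2\le GU$ for all $i$ whenever $U\ge1$ and the tapped inputs have norm at most $U$. Set $U=(d+1)G$ and $\Lambda=GU$. For tapped inputs of norm at most $U$, we then have
$$\ell_i-2s\le(d+1)\Lambda=U^2,\qquad \ell_i-2s\ge0\ \text{ if }\nu_i\ge1. \tag{8}$$

*An $s$-exact policy implies $s\in S$.* Feed the policy the sequence $WWW\cdots$, and let $v^1,v^2,\dots$ be the carried vectors. Fix $n$ and put $\delta=2(v_1^n-s)$. By (7), $(v_1^n)^2\le C^2+2$, so $\delta\le4C$.

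The policy must also satisfy (7) if the first $n$ copies of $W$ are followed by an audit letter with matching context and then by any of its probes. The input $(a,b)$ at that audit letter thus obeys
$$a^2+b^2=\delta+h,\qquad 3C|a-f|\le\delta,\qquad 3C|b|\le\delta. \tag{9}$$
For the check $(W,0,0)$, this gives
$$0\le\delta\le\frac{2\delta^2}{9C^2}\le\frac89\,\delta,$$
so $\delta=0$. For every other matching check, (9) now gives $a=f$, $b=0$ and $f^2=h$. Hence $0,v^1,v^2,\dots$ is a run with $v_1^1=s$, and $s\in S$ by Lemma 3(a).

*Each $s\in S$ has a bounded $s$-exact policy.* Take the run of Lemma 3(b) and act as follows.

- At the letter $0$, apply zero.
- At a data letter $l$ at time $t$, let $n$ be the largest number of consecutive copies of $W$ ending at time $t-l$. Apply the first coordinate $v_l^{n+1}$ and choose the second to satisfy (7). This is possible because $C^2+2-2s\ge C^2$.
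- At an audit letter with matching context, apply $(f,0)$.
- At a probe letter with matching context, apply zero.
- At a letter whose context does not match, apply $(\sqrt{\ell_{i_t}-2s},0)$.

An occurrence of $W$ preceded by exactly $n$ copies carries $v^{n+1}$. Hence every matching check has $v_1'=s$ and $f^2=h$, and (7) holds at its audit and probe letters. By (8) and induction, the last rule is well defined and $\|u_t\|\le U$. ∎

### E. Proof of Theorem 1 for $k=\infty$

Let the alphabet be $\{0,1\}$, so that $\chi_t=i_t$. Write $u_t=(a_t,a_t',b_t)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$, and let $\sigma_t$ be the first entry of $a_t'$. Let $P_{1,t},\dots,P_{r,t}$ list the following quadratic polynomials:

- the entries of $\chi_t(a_t-a_{t-1}')$;
- $F(a_t,a_t')-(1-\chi_t)F(0,0)$, where $F=f^2-h$, for each equation (6).

All of them vanish when $\chi_t=0$ and $u_t=0$. Set $q=2r+2$ and $\Gamma=2NC^2+2(q+1)$, and define
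$$
\begin{aligned}
X_t&=\|u_t\|^2+\chi_t(2q\sigma_t-\Gamma),\qquad Z_t=X_t+2\chi_t\sigma_t,\\
Y_t&=\beta+\sum_{j=1}^qZ_{t-j}+\epsilon\sum_{j=1}^r\big(P_{j,t-2j}-P_{j,t-2j-1}\big).
\end{aligned}
$$
The input block of $X_t+Y_t$ is $I+O(\epsilon)$, so Lemma 1 applies for a small rational $\epsilon>0$. Property (B1) is clear. The terms in $\epsilon$ telescope over $t$, and
$$X_t+qZ_t+\|u_t\|^2=(q+2)X_t+\Gamma\chi_t .$$
Thus (B2) holds with $\gamma=\beta+\Gamma/2$ and $\kappa=q+2$.

Under (E1), the all-zero letter sequence gives $c_{t+1}-s\eta_t=\beta-s$. Taking $i_t=0$ and then $i_t=1$ after an arbitrary history, we find that (E2) is equivalent to
$$Y_t=\beta,\qquad X_t=-2s\chi_t\qquad\text{for all }t\ge1\text{ and all letter sequences}. \tag{10}$$

*An $s$-exact policy implies $s\in S$.* We claim that $Z_t$ and all $P_{j,t}$ vanish for every letter sequence. This is true for $t\le0$. Suppose that it is true before time $t$. Then $Y_{t+1}=\beta+Z_t$, so $Z_t=0$. Now continue $i_1\cdots i_t$ with zeros. All $Z$ and $P$ terms after time $t$ vanish by (E1), so $Y_{t+2j}=\beta+\epsilon P_{j,t}$. Hence $P_{j,t}=0$, which proves the claim.

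On the sequence $111\cdots$, it follows that $0,a_1',a_2',\dots$ is a run. Moreover, $Z_1=0$ and (10) give $\sigma_1=s$. Thus $s\in S$.

*Each $s\in S$ has a bounded $s$-exact policy.* Take the run of Lemma 3(b). Apply zero at the letter $0$. At the $n$th letter of a block of ones, apply $(v^{n-1},v^n,b)$, where
$$b^2=\Gamma-2(q+1)s-\|v^{n-1}\|^2-\|v^n\|^2\ge0 .$$
The inputs are bounded, all $Z_t$ and $P_{j,t}$ vanish, and (10) holds. ∎

## IV. Limits of Primal-dual and Other Approximate Methods

Corollary 1 concerns exact comparison, whereas the primal-dual method of [1] seeks an approximate solution by repeatedly minimizing the Lagrangian. In this section, we show that both the approximate problem and this primal step are hard.

Consider a quantified Boolean formula
$$\Psi=\forall y_1\exists z_1\cdots\forall y_H\exists z_H\ \Phi,$$
where $\Phi$ is a conjunction of $n_c\geq1$ clauses of three literals, and $+1$ and $-1$ stand for true and false. The $z_j$ range over $\{\pm1\}$ and the $y_j$ over a set $\mathcal Y$. Deciding $\Psi$ is PSPACE-complete for $\mathcal Y=\{\pm1\}$ [16]. For $\mathcal Y=\{1\}$, it contains 3-SAT.

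Given an integer $K\ge1$, define in order
$$
\begin{gathered}
q=H+1,\qquad \varpi=\frac1{8H|\mathcal Y|^H},\qquad M=\frac{80KH(q+1)}{\varpi},\qquad U=4(q+2)M,\\
\Lambda=4MU,\qquad p=\frac1{n_cU^2},\qquad \rho=\frac{\varpi p}{80K(q+1)},\qquad \alpha=\frac{\rho}{qU^2}.
\end{gathered}
$$
We use a single-input delay line of depth $q$. The letter $0$ has probability $1/(4H)$. Each clause has a letter of probability $p$. The elements of $\mathcal Y$ are also letters, and they equally share the remaining probability, which is at least $1-1/(2H)$. Thus every letter has probability at least $p$. Every *test word* $0y_1\cdots y_H$, with $y_j\in\mathcal Y$, has probability at least $\varpi$.

Number the $q$ times preceding $t$ as positions $0,\dots,H$. Let $\nu$ count the positions that violate the pattern of a test word. For $j\ge1$, read $z_j$ as the input at position $j$. Read $y_j$ as the letter at that position if it belongs to $\mathcal Y$, and as zero otherwise. Negation is a change of sign. These quantities are affine in the cells. Set $\ell_0=0$, $\ell_y=1$ for $y\in\mathcal Y$, and
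$$\ell_i=M\,(1+\text{sum of the three literals of clause }i)+\Lambda\nu$$
for a clause letter $i$. By Lemma 1, there is $Q\succ0$ with
$$c_{t+1}=X_t+\alpha\sum_{j=1}^qu_{t-j}^2+\beta,\qquad X_t=u_t^2-\ell_{i_t}.$$
Finally, let $R=\beta+1$.

**Lemma 4.** For every $k\in\{2,3,\dots\}\cup\{\infty\}$, this instance has the following properties.

(a) Slater's condition holds at $\rho$.

(b) If $\Psi$ is true, some stationary policy has $J\le3R$ and $J_k<\rho$.

(c) If $\Psi$ is false, every policy satisfies
$$J+\frac R\rho J_k\ge5KR. \tag{11}$$

*Proof.* Suppose that the stored inputs are at most $U$ in absolute value. Then
$$-\Lambda\le\ell_i\le(q+1)\Lambda=U^2-\Lambda$$
for all $i$, and a clause letter has $\ell_i\ge0$ if $\nu\ge1$. Also $0\le\alpha\sum_ju_{t-j}^2\le\rho<1$.

(a) Apply $u_0=0$ and $u_t=\sqrt{\ell_{i_t}+\Lambda}$. By induction, $|u_t|\le U$. Since $X_t=\Lambda$, the penalty stays in a fixed interval of length $\rho$. Thus $J<\infty$ and $J_k\le\rho^2<\rho$.

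(b) Let $u_0=0$. When the letters end with $0y_1\cdots y_j$, $1\le j\le H$, apply the move $z_j(y_1,\dots,y_j)$ of a winning existential strategy. Otherwise apply $\sqrt{\ell_{i_t}}$. If $\nu=0$, every clause is satisfied and its literals sum to at least $-1$. So the square root is always defined, $|u_t|\le U$ and $X_t=0$. As in (a), $J_k<\rho$. Moreover, $c_{t+1}\le R$ and $\mathbb Eu_t^2\le1+n_cpU^2=2$, so $J\le3R$.

(c) Conditioning on less information increases the mean squared error, so $J_k\ge J_2$. We may therefore take $k=2$, for which $\Delta_{t+1}=X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]$.

Fix a window of $q+1$ consecutive positive times, and condition on the seed and all earlier letters. We show that
$$\mathbb E\sum_{t\in\text{window}}\big(u_t^2+\Delta_{t+1}^2/\rho\big)\ge5K(q+1). \tag{12}$$
Call a word *relevant* if it is a prefix of a test word, possibly empty or complete, followed by one letter. The window begins with any given relevant word with probability at least $\varpi p$. If $|\Delta_{t+1}|\ge1/4$ at the last time $t$ of some relevant word, the left side of (12) is at least $\varpi p/(16\rho)=5K(q+1)$.

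Otherwise, consider any prefix of a test word, and let $u(i)$ be the input applied when the next letter is $i$. Subtracting the prediction errors for the letters $i$ and $0$ gives
$$|u(i)^2-\ell_i-u(0)^2|<1/2. \tag{13}$$
For $i\in\mathcal Y$, this implies $|u(i)|>1/2$. The signs of these inputs define an existential strategy. Since $\Psi$ is false, some test word makes all three literals of some clause $i$ at most $-1/2$. After this word, $\ell_i\le-M/2$, and (13) gives $u(0)^2\ge M/4$. The word followed by $0$ has probability at least $\varpi/(4H)$. Hence the left side of (12) is at least $M\varpi/(16H)=5K(q+1)$.

Summing (12) over disjoint windows and using $c_t\ge0$ proves (11). ∎

**Theorem 2.** Fix $k\in\{2,3,\dots\}\cup\{\infty\}$ and $\varepsilon\in(0,1)$. Consider rational single-input plants with nilpotent $A$, $Q\succ0$ and $R>0$, together with rationals $\rho,\bar J>0$ such that Slater's condition holds. Let $\mathcal N$ be the bit length of the instance. Distinguishing
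$$J_k^*(\rho)\le\bar J\qquad\text{from}\qquad J_k^*(K\rho)>K\bar J$$
is

(a) PSPACE-hard for $K=2^{\mathcal N^{1-\varepsilon}}$;

(b) NP-hard for every constant $K\ge1$, even if all numerators and denominators are bounded by a polynomial in the state dimension.

Both statements also hold for approximating $\inf_u(J+\lambda J_k)$ within a factor $K$, where a rational $\lambda>0$ is part of the instance.

*Proof.* Use Lemma 4 with $\bar J=3R$ and $\lambda=R/\rho$. If $\Psi$ is true, then $J_k^*(\rho)\le\bar J$ and $\inf_u(J+\lambda J_k)\le4R$. If it is false, then (11) gives $J_k^*(K\rho)\ge4KR$ and $\inf_u(J+\lambda J_k)\ge5KR$.

By the definitions above and the explicit constant in the proof of Lemma 1, the instance has at most $\mathrm{poly}(|\Psi|)\log(2K)$ bits. It is computable in time polynomial in $|\Psi|$ and $\log K$.

For (a), take $\mathcal Y=\{\pm1\}$ and $K=2^{|\Psi|^a}$. For a sufficiently large constant integer $a$, this $K$ is at least $2^{\mathcal N^{1-\varepsilon}}$. For (b), take $\mathcal Y=\{1\}$. Then $\varpi=1/(8H)$, and all numerators and denominators are polynomially bounded in $H$, $n_c$ and $K$. ∎

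## V. An Example for Affine Policies

In this section, we show that the affine structure found in [1] does not extend even approximately. We call a policy *affine* if $u_t$ is an affine function of $x_0,\dots,x_t$, with coefficients that may depend on $t$ and on the seed.

Take $H=2$ and $\mathcal Y=\{\pm1\}$ in Section IV, and let $\Phi$ consist of the four clauses expressing $z_2=y_1y_2$. There are seven letters and four cells, so the state dimension is $7+4\cdot8=39$.

**Theorem 3.** For every integer $K\ge1$, there are a rational plant with 39 states and one input, satisfying Assumption 1, and a tolerance $\rho>0$ with the following property. For every $k\in\{2,3,\dots\}\cup\{\infty\}$, Slater's condition holds, and every affine policy has
$$J_k>K\rho\qquad\text{or}\qquad J>K\,J_k^*(\rho).$$

*Proof.* The formula is true, so Lemma 4 gives Slater's condition and $J_k^*(\rho)\le3R$.

The proof of Lemma 4(c) uses the falsity of $\Psi$ only to find a test word on which the signs of the inputs violate a clause. For an affine policy, such a word always exists. Indeed, once the seed and the earlier letters are fixed, the input at the end of $0y_1y_2$ has the form $a_0+a_1y_1+a_2y_2$. Since
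$$\sum_{y_1,y_2\in\{\pm1\}}y_1y_2\,(a_0+a_1y_1+a_2y_2)=0,$$
its sign cannot equal $y_1y_2$ on all four words. Thus every affine policy satisfies (11). If it has $J_k\le K\rho$, then $J\ge4KR>KJ_k^*(\rho)$. ∎

## VI. Conclusion

We have shown that the solvability of the average-cost risk-constrained LQR depends on the prediction horizon being one step. For every longer horizon, and for the ordinary variance, finitely supported noise suffices to make the exact problem undecidable on a fixed plant. When the plant is part of the input, approximation is PSPACE-hard, and affine policies can lose an arbitrary factor.

These are worst-case results within the noise class of [1]. The undecidable plants have a large state dimension, which we have not tried to minimize. Our constructions do not settle the multi-step problem for Gaussian noise or for very small state dimensions.
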